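# Local Exact Boundary Controllability of Generalized Burgers–Huxley Equation with Memory for Even Exponents and Analytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether boundary controls can bring the generalized Burgers–Huxley equation with memory to rest in finite time. For the linearization at zero, this is impossible from any nonzero polynomial initial state. We show that the nonlinear terms remove the obstruction. If the exponent $\kappa$ is even, the dimension is at least two, and the control acts on the whole boundary, then the unforced equation is exactly controllable, memory included, in any time, between small states that are holomorphic on a sufficiently large polydisc. Data of size $\varepsilon$ are steered along trajectories of size at most $\varepsilon^{1/(\kappa+1)-o(1)}$, and this exponent is optimal. Conversely, for every $\kappa$, an initial state without prior memory that reaches rest along a bounded trajectory must be real analytic.

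**MSC Classification (2020).** 93B05 · 93C10 · 35R09 · 35K58

## 1. Introduction

### 1.1. Model problem

Let $d\ge2$, and let $\Omega\subset\{|x|<R\}\subset\mathbb R^d$ be a domain with smooth boundary $\Gamma$. We consider

$$
\begin{cases}
y_t-\eta\Delta y+ay^\kappa\sum_{i=1}^d\partial_{x_i}y-z=\beta y(1-y^\kappa)(y^\kappa-\gamma)&\text{in }(0,T)\times\Omega,\\
z_t+\delta z=\Delta y&\text{in }(0,T)\times\Omega,\\
y=u\ \text{ on }(0,T)\times\Gamma,\qquad (y,z)(0)=(y_0,z_0).
\end{cases}\tag{1.1}
$$

Here $\eta,\delta,\beta,\gamma>0$, $a\ge0$, $\kappa\ge1$ is an integer, and $u$ is the control. If $z_0=0$, then $z=\int_0^te^{-\delta(t-s)}\Delta y(s)\,ds$. System (1.1) is then the generalized Burgers–Huxley equation with memory of Bag, Akram and Mohan [2], without a source term and with control on all of $\Gamma$.

**Definition 1.1.** A state $y_0$ *can be brought to rest in time $T$* if the two differential equations in (1.1) have a distributional solution $(y,z)\in C([0,T];\mathcal D'(\Omega))^2$ with $y$ bounded, $(y,z)(0)=(y_0,0)$ and $(y,z)(T)=(0,0)$.

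In [2], a feedback for exponential decay is designed on the linear part, and the nonlinear terms are treated as a perturbation. We ask whether those terms can instead be used to erase the memory in finite time.

### 1.2. State of the art

Linear heat equations with memory of this type are approximately controllable [3]. They are not null controllable [11, 12], even from the whole boundary [10]. Wang, Zhang and Zuazua [21] exhibit a nonsmoothing part of the flow, and Souza and Vanlaere [19] have recently extended the negative results to space-dependent kernels.

The positive results we know of use control regions that sweep the domain [6, 7, 13], or kernels that vanish rapidly at the final time; see [15, 19] for accounts. We know of no local controllability theorem to rest for a parabolic equation with a nonzero convolution kernel and boundary controls.

The work closest to ours in its conclusion is that of Laurent and Rosier [14]. They prove exact controllability between small analytic states for one-dimensional semilinear heat equations without memory, where the linearization is already controllable. The recovery of missing directions from nonlinear terms by power series expansion goes back to Coron and Crépeau [8], and odd powers are exploited in [9]. Beauchard and Marbach [4] recovered infinitely many directions for a specially constructed nonlinearity.

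### 1.3. Contribution and methodology

We prove the following.

- For every $\kappa$, a state that can be brought to rest is real analytic in $\Omega$ (Theorem 3.3).
- For the linearized equation, no nonzero polynomial or trigonometric polynomial can be brought to rest (Theorem 4.1). This is in the spirit of [12, 18] and is included for contrast.
- For even $\kappa$, system (1.1) is exactly controllable in any time between small states holomorphic on a polydisc of radius $24\sqrt d(d+1)R$ (Theorem 5.1). In particular, all sufficiently small multiples of any polynomial can be brought to rest.
- The exponent $1/(\kappa+1)$ in the size of these trajectories is optimal (Theorem 5.3).

The linearized system has fast waves, which can be switched on and off with very small error, and slow waves, which carry the memory. We use a resonant product of $\kappa+1$ fast waves to cancel a prescribed group of slow waves. This reduces a state of size $\varepsilon$ to size $\varepsilon^{3/2}$ in time $|\log\varepsilon|^{-1/8}$. The main difficulty is to make the loss of radius of analyticity summable, so that the step can be iterated.

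Several ideas are borrowed. The reduction to a parabolic equation coupled with an ODE is as in [6]. Solving in the space variable and matching initial data by a Borel construction follows [14]. Splitting a frequency into complex null vectors is Calderón's device [5]. The iteration combines time splitting (see [16]) with the shrinking radii of KAM theory.

### 1.4. Organization of paper

Section 2 introduces the function spaces. Section 3 constructs solutions and proves the necessity of analyticity. Section 4 studies the linearized system and its resonances. Section 5 proves the main theorem, and Section 6 discusses its restrictions.

## 2. Notations and Preliminaries

Set $n=\kappa+1$, $b=\beta\gamma$, $\omega=\delta+1/\eta$, $\mathbf e=(1,1)$, and

$$
\mathcal L=\beta(1+\gamma)-\frac an\sum_i\partial_{x_i},\qquad N(y)=\mathcal L(y^n)-\beta y^{2n-1},\qquad q(s)=\frac{(s+b)(s+\delta)}{\eta(s+\omega)}.
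$$

With $m=y-\eta z$ and $U=(y,m)$, the equations in (1.1) become

$$
\mathcal PU=N(y)\mathbf e,\qquad
\mathcal PU:=\begin{pmatrix}y_t-\eta\Delta y+(b-\eta^{-1})y+\eta^{-1}m\\ m_t+\omega m-(\omega-b)y\end{pmatrix}.\tag{2.1}
$$

We write $\mathcal P=\partial_t+\mathcal P_0$. Time reversal changes the signs of $\eta,\delta,a,\beta$ in (2.1). Except in Theorem 3.3, our arguments use only $\eta\ne0$ and $\beta(1+\gamma)\ne0$, so they also apply to the reversed system.

Let $\mathcal O$ be the space of bounded holomorphic functions on

$$
\{x\in\mathbb C^d:\max_i|x_i|<R_*\},\qquad R_*=24\sqrt d\,(d+1)R,
$$

that are real at real points, with the supremum norm.

The dot product on $\mathbb C^d$ is bilinear, and $Q(x)=x\cdot x$. Let $\mathcal N$ be the set of vectors $\nu=e+\mathrm ie'$ with $e,e'\in\mathbb R^d$ orthonormal. Thus $Q(\nu)=0$ and $\nu\cdot\bar\nu=2$.

We use standard facts on spherical harmonics [20, Chapter IV]. Let $\mathcal H_k$ be the space of complex homogeneous harmonic polynomials of degree $k$, of dimension $d_k\le C(1+k)^{d-2}$. For $j\ge l\ge0$, set

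$$
P_{j,l}=Q^l\mathcal H_{j-l},\qquad |f|=\sqrt{d_{j-l}}\,\|f\|_{L^2(S^{d-1})}\quad(f\in P_{j,l}),
$$

where the sphere has mass one. Then

$$\|f\|_{L^\infty(S^{d-1})}\le|f|\le\sqrt{d_{j-l}}\,\|f\|_{L^\infty(S^{d-1})}.$$

Every power series has a unique decomposition $f=\sum f_{j,l}$ with $f_{j,l}\in P_{j,l}$. Define

$$
\Pi f=\sum_jf_{j,0},\qquad \mathcal Gf=\sum_{j,l}\frac{Qf_{j,l}}{4(l+1)(j+d/2)}.
$$

Then $\Delta\mathcal G=\mathrm{Id}$ and $\mathcal G\Delta=\mathrm{Id}-\Pi$.

For $r\in[R,2R]$ and an interval $I=[t_0,t_1]$ of length at most one, let $\mathcal A_r(I)$ be the Banach space with norm

$$
\|f\|_r=\sum_{p\ge0}\sum_{j\ge l\ge0}\frac{r^{j+l+2p}}{|\eta|^pM_p(j,l)}\sup_I|\partial_t^pf_{j,l}|,\qquad M_p(j,l)=\prod_{i=1}^p(j+i)(l+i).
$$

This norm dominates the supremum over $I\times\{x\in\mathbb R^d:|x|\le r\}$. We use it also for functions of $t$ or $x$ alone, and for pairs.

**Lemma 2.1.** *The following hold, with constants independent of $r$ and $I$.*

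*(a) $\|fg\|_r\le\|f\|_r\|g\|_r$.*

*(b) $\|\mathcal G\partial_tf\|_r\le\frac{|\eta|}4\|f\|_r$ and $\|\mathcal G\nabla f\|_r\le C\|f\|_r$. If $f_{j,l}=0$ for $l<k$, then $\|\mathcal Gf\|_r\le C(k+1)^{-2}\|f\|_r$. In particular, $\|\mathcal G^k\|\le C^k/k!^2$.*

*(c) $\|\partial_tf\|_{r'}+\|\nabla f\|_{r'}\le C(r-r')^{-2}\|f\|_r$ for $R\le r'<r$.*

*(d) The operator $Vf=\int_{t_0}^te^{-\omega(t-s)}f(s)\,ds$ has norm at most $C$.*

*(e) For $s,\lambda\in\mathbb C$, $\nu\in\mathcal N$ and $\zeta\in\mathbb C^d$,*

$$
\|e^{st+(\lambda\nu+\zeta)\cdot x}\|_r\le C(1+|\lambda|)^d\,e^{r|\lambda|+C|\zeta|+C\sqrt{|s|}}\sup_I|e^{st}|.
$$

*Proof.* (a) The reproducing kernel $Z_k$ of $(\mathcal H_k,|\cdot|)$ on the sphere equals one on the diagonal. The kernel $Z_kZ_{k'}$ is positive definite and $O(d)$-invariant. Hence $Z_kZ_{k'}=\sum_{i\ge0}c_iZ_{k+k'-2i}$, with $c_i\ge0$ and $\sum c_i=1$.

By Aronszajn's product theorem [1], a product $fg$ has norm at most $|f||g|$ in the Hilbert space with the product kernel. Thus, for $f\in P_{j,l}$ and $g\in P_{j',l'}$,

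$$
fg=\sum_{c_i>0}h_i,\qquad h_i\in P_{j+j'-i,\,l+l'+i},\qquad\sum|h_i|^2/c_i\le|f|^2|g|^2.
$$

The Cauchy–Schwarz inequality gives $\sum|h_i|\le|f||g|$.

Bringing the two arguments of $M_p$ closer, with their sum fixed, does not decrease it. Since $M_p(j,l)=p!^2\binom{j+p}p\binom{l+p}p$, Vandermonde's identity then gives

$$
M_{p+p'}(j+j'-i,l+l'+i)\ge M_{p+p'}(j+j',l+l')\ge\binom{p+p'}pM_p(j,l)M_{p'}(j',l').
$$

Leibniz' rule completes the proof.

(b) The first bound follows from $M_{p+1}(j,l)=(j+1)(l+1)M_p(j+1,l+1)$. For $h\in\mathcal H_k$, we have

$$\partial_{x_i}(Q^lh)=2lx_iQ^{l-1}h+Q^l\partial_{x_i}h,\qquad \|\nabla h\|_{L^2}^2=k(2k+d-2)\|h\|_{L^2}^2.$$

So $\partial_{x_i}$ maps $P_{j,l}$ into $P_{j-1,l}\oplus P_{j,l-1}$ with norm at most $C(j+1)$. Consequently $\mathcal G\partial_{x_i}$ maps $P_{j,l}$ into $P_{j,l+1}\oplus P_{j+1,l}$ with norm at most $C$. The remaining bounds follow because $M_p$ is nondecreasing in each argument.

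(c) On a term with $g=j+l+2p$, either derivative costs at most a factor $C(1+g)^2$. Moreover, $(1+g)^2(r'/r)^g\le C(r-r')^{-2}$.

(d) Use $\partial_t^pVf=(-\omega)^pVf+\sum_{i<p}(-\omega)^{p-1-i}\partial_t^if$ and $M_p\ge(p-i)!M_i$.

(e) Expand the exponentials. Then use (a), $\|x_i\|_r=r$ and $|(\nu\cdot x)^k|\le\sqrt{d_k}$. ∎

## 3. Well-posedness and Regularity

We parametrize solutions by their harmonic part $\Pi y$. The control will be the trace of the solution on $\Gamma$.

**Theorem 3.1.** *There are $\varepsilon_0,C_0>0$, independent of $r$ and $I$, with the following property. If $h=\Pi h$ and $\|h\|_r+\|m_0\|_r+\|\mathbf E\|_r\le\varepsilon_0$, then the problem*

$$
\mathcal PU=N(y)\mathbf e+\mathbf E,\qquad\Pi y=h,\qquad m(t_0)=m_0
$$

*has a unique solution with $\|y\|_r\le C_0\varepsilon_0$. The map $(h,m_0,\mathbf E)\mapsto y$ is $C_0$-Lipschitz and vanishes at zero. Real data give real solutions, and $m\in\mathcal A_{r'}(I)$ for $r'<r$.*

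*Proof.* The second equation gives

$$
m=e^{-\omega(t-t_0)}m_0+V\big((\omega-b)y+N(y)+E_2\big).\tag{3.1}
$$

The remaining conditions are equivalent to

$$
(\mathrm{Id}-\mathcal K)y=h+\eta^{-2}\mathcal G\big[e^{-\omega(t-t_0)}m_0+V(N(y)+E_2)-\eta(N(y)+E_1)\big],\tag{3.2}
$$

where $\mathcal K=\eta^{-1}\mathcal G[\partial_t+b-\eta^{-1}+\eta^{-1}(\omega-b)V]$.

The operator $\mathcal K$ raises $l$ by one. On functions with components $l\ge k$ only, its norm is at most $\frac14+C(k+1)^{-2}$. Hence $\sum\mathcal K^k$ converges, uniformly in $r$ and $I$.

By Lemma 2.1, the map $y\mapsto\mathcal GN(y)$ has Lipschitz constant $O(\varepsilon^{n-1})$ on the ball of radius $\varepsilon\le1$. Since $\mathcal G$ commutes with $V$, the Banach fixed point theorem applies to (3.2). ∎

The next lemma incorporates the initial value of $y$.

**Lemma 3.2.** *Let $0<T_0\le1$, and let $U_0\in\mathcal O^2$ be sufficiently small. Then (2.1) has a real solution on $[0,T_0]$ such that $U(0)=U_0$, $\|y\|_{2R}\le C(T_0)\|U_0\|_{\mathcal O}$, and $\Pi y=0$ near $T_0$.*

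*Proof. Formal solution.* Let $\varrho^2=128R^2/|\eta|$. For formal series $f=\sum f_{p,\alpha}t^px^\alpha/(p!\alpha!)$, set

$$
\|f\|_{\mathcal F}=\sum_{p,\alpha}|f_{p,\alpha}|\frac{((d+1)\varrho)^{2p}(R_*/2)^{|\alpha|}}{(2p+|\alpha|)!}.
$$

This is an algebra norm, by Leibniz' rule and Vandermonde's identity. Cauchy's estimates give $\|U_0\|_{\mathcal F}\le2^d\|U_0\|_{\mathcal O}$.

Let $\partial_t^{-1}$ denote integration from zero. Then $\partial_t^{-1}\nabla$ is bounded, and

$$
\|\eta\partial_t^{-1}\Delta\|\le d|\eta|(d+1)^2\varrho^2(R_*/2)^{-2}=\tfrac89.
$$

On series divisible by $t^k$, the operator $\partial_t^{-1}\mathcal P_0$ therefore has norm at most $\frac89+C(k+1)^{-2}$. As in Theorem 3.1, the equation $U+\partial_t^{-1}\mathcal P_0U=U_0+\partial_t^{-1}N(y)\mathbf e$ has a real formal solution with $\|U\|_{\mathcal F}\le C\|U_0\|_{\mathcal O}$.

*Realization.* Put

$$
g_p(t,x)=\frac1{\sqrt{4\pi t}}\int_{-\varrho}^{\varrho}e^{-(s-x)^2/4t}\frac{s^{2p}}{(2p)!}\,ds,\qquad\chi_p(t)=g_p(t,0).
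$$

The function $\chi_p-t^p/p!$ is flat at $t=0$, that is, all its derivatives vanish there.

For complex $|x|\le\varrho/2$, deform the path into the two segments joining $-\varrho$, $x$ and $\varrho$. On them, $\operatorname{Re}(s-x)^2\ge|s-x|^2/2$, so $|g_p|\le\sqrt2\varrho^{2p}/(2p)!$. Since $\chi_p^{(i)}=\partial_x^{2i}g_p(\cdot,0)$, Cauchy's estimates give

$$
\|\chi_p\|_{2R}\le\frac{\sqrt2\varrho^{2p}}{(2p)!}\sum_i\frac{(2i)!}{i!^2}\Big(\frac{16R^2}{|\eta|\varrho^2}\Big)^i\le\frac{3\varrho^{2p}}{(2p)!}.
$$

Set $\tilde y=\sum y_{p,\alpha}\chi_p(t)x^\alpha/\alpha!$. The inequality $(2p+|\alpha|)!\le(d+1)^{2p+|\alpha|}(2p)!\alpha!$ gives $\|\tilde y\|_{2R}\le3\|y\|_{\mathcal F}$.

*Correction.* Choose a cutoff $\chi(t)$ of Gevrey order $3/2$, equal to one near $0$ and to zero near $T_0$. Apply Theorem 3.1 with $h=\chi\Pi\tilde y$, the given $m_0$, and $\mathbf E=0$.

The functions flat at $t=0$ form a closed ideal preserved by the linear operators in (3.2), and $\tilde y$ satisfies (3.2) modulo this ideal. The contraction therefore preserves the coset of $\tilde y$. Its fixed point has $y(0)=\tilde y(0)=y_0$. ∎

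We now show that analyticity of the data cannot be dispensed with.

**Theorem 3.3.** *Let $\kappa\ge1$. If $y_0$ can be brought to rest, then $y_0$ is real analytic in $\Omega$.*

*Proof.* Since $m(T)=0$,

$$
m(t)=-\int_t^Te^{\omega(s-t)}\big((\omega-b)y+N(y)\big)\,ds,\qquad y_0=m(0).\tag{3.3}
$$

Extend $y$ by zero to $t<0$. Then $(\partial_t-\eta\Delta)y=F$, where

$$
F=m(0)\otimes\delta_{t=0}+1_{t>0}\big((\eta^{-1}-b)y-\eta^{-1}m+N(y)\big).
$$

By (3.3), in any spatial norm, the total mass in time of $F$ is bounded by a constant times the $L^1(0,T)$ norms of $y$ and $N(y)$.

Let $E_h$ be the heat kernel of $\partial_t-\eta\Delta$ multiplied by $\psi(t/h^2,x/h)$, where $\psi$ is a cutoff supported in the unit ball and equal to one near zero. At points at distance greater than $h$ from $\Gamma$,

$$
y=E_h*F+k_h*y,\tag{3.4}
$$

with $k_h$ smooth and supported in $\{t\ge0,\ |x|\le h\}$. By scaling,

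$$
\|E_h\|_{L^\infty_tL^1_x}+h^{-1}\|\nabla E_h\|_{L^1}+h^2\|k_h\|_{L^\infty_tL^1_x}+h\|\nabla k_h\|_{L^1}\le C.
$$

*Smoothness.* We use local Hölder–Zygmund spaces $C^s_*$. If $y\in L^1_tC^s_*$ with $s\ge0$, then the same holds for its powers, because $y$ is bounded. Thus $F$ has finite mass in $C_*^{s-1}$. Convolution with $E_h(t)$ gains $3/2$ derivatives with norm $O(t^{-3/4})$, so $y\in L^1_tC_*^{s+1/2}$.

Iterating from $s=0$ and using (3.4) once more, we find that all spatial derivatives of $y$ are locally bounded, uniformly in $t$.

*Analytic estimates.* We use nested balls as in [17]. Fix $B(x_0,r_0)\Subset\Omega$ with $r_0\le1$. On $B(x_0,r_0-\varrho)$, let $A_k(\varrho)$ and $B_k(\varrho)$ be the largest $L^1_tL^\infty_x$ and $L^\infty_{t,x}$ norms of the spatial derivatives of $y$ of order $k$. Let $F_k(\varrho)$ be the corresponding mass for $F$. With $h=\varrho/k$ and $\varrho'=\varrho-h$, identity (3.4) gives

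$$
\begin{aligned}
A_{k+1}(\varrho)&\le C\big(h^{-1}A_k(\varrho')+hF_k(\varrho')\big),\\
B_k(\varrho)&\le C\big(h^{-2}A_k(\varrho')+F_k(\varrho')\big).
\end{aligned}\tag{3.5}
$$

We claim that, for suitable $C_1,H\ge1$,

$$
A_k\le\bar A_k:=\frac{C_1k!}{(k+1)^4}\Big(\frac H\varrho\Big)^{(k-3)_+},\qquad B_k\le\bar B_k:=\frac{C_1k!}{(k+1)^2}\Big(\frac H\varrho\Big)^{(k-1)_+}.
$$

Fix $C_1$ so that this holds for $k\le3$ and all $H\ge1$. Any further finite range of $k$ is covered by increasing $H$.

Suppose the claim holds for $A_j$ with $j\le k$ and for $B_j$ with $j<k$, where $k\ge6n$. Expand the derivatives of $N(y)$ by Leibniz' rule. In each product, estimate a factor of highest order by $A_j$ and the others by $B_j$. That highest order is at least $k/(2n)\ge3$, and $\sum(j+1)^{-2}<\infty$. Therefore

$$
F_k\le C(A_{k+1}+k\bar A_k),
$$

with $C$ independent of $H$ and $k$.

By (3.5), the finite number $S=\sup_\varrho A_{k+1}/\bar A_{k+1}$ satisfies $S\le C/H+CS/k$. Thus $S\le1$ once $k$ and $H$ exceed fixed constants. The second inequality in (3.5) then gives $B_k\le(C/H)\bar B_k$, which closes the induction.

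The bounds on $B_k$ pass to $y_0$ by continuity in $\mathcal D'(\Omega)$, and they imply analyticity. ∎

## 4. Obstructions and Resonances of Linearized System

### 4.1. The linear obstruction

Suppose that $y_0$ is brought to rest, and write $\hat f(s)=\int_0^Te^{-st}f\,dt$. Eliminating $\hat m$ from (2.1) gives

$$
\big[(s+b)(s+\delta)-\eta(s+\omega)\Delta\big]\hat y=(s+\delta)\big(y_0+\widehat{N(y)}\big).
$$

If $b\ne\omega$, then $w=1/q(s)$ is a local coordinate at $s=-\omega$, and $\Upsilon=(s+b)\hat y$ satisfies $(1-w\Delta)\Upsilon=y_0+\widehat{N(y)}$. Let $\Upsilon_j$ and $N_j$ be the Taylor coefficients in $w$ of $\Upsilon$ and $\widehat{N(y)}$. Then

$$
\Delta^jy_0=\Upsilon_j-\sum_{i=0}^j\Delta^{j-i}N_i.\tag{4.1}
$$

If $b=\omega$, evaluation at $s=-\omega$ gives (4.1) with $\Upsilon_j=0$, $N_0=\widehat{N(y)}(-\omega)$, and $N_i=0$ for $i\ge1$.

**Theorem 4.1.** *For the linearized system $\mathcal PU=0$, no nonzero polynomial or trigonometric polynomial can be brought to rest, in any time.*

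*Proof.* If $b=\omega$, then (4.1) gives $y_0=0$. Otherwise, $y_0$ lies in a finite-dimensional $\Delta$-invariant space $X$, and (4.1) gives

$$\hat y=(s+b)^{-1}\big(1-\Delta|_X/q(s)\big)^{-1}y_0$$

near $-\omega$. The entire function $\hat y$ is thus rational and tends to zero at infinity. Hence $\hat y=0$ and $y_0=0$. ∎

### 4.2. Resonant waves

From now on in this section, $\kappa$ is even, so $n\ge3$ is odd. For large $L$, set $\theta=1/(400d)$ and

$$
K=L^{1+\theta},\quad D=L^{1-6\theta},\quad\tau=L^{-1/4},\quad B=L^{1+\theta}/\tau,\quad\Lambda=L^{1+4\theta}/\tau.
$$

Let $r\in[5R/4,2R]$ and $r_i=r\exp(-iL^{-\theta})$ for $i=1,2,3$.

A quantity is *moderate* if its norm is at most $e^{o(L)}$. It is *negligible* if its norm is $O(e^{-AL})$ for every fixed $A$. All bounds are uniform in $r$ and in the data. By Lemma 2.1(c), a derivative preserves both properties on passing from one of these radii to the next.

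**Theorem 4.2.** *Let $f$ be a real polynomial of degree at most $K$ with $\|f\|_r\le1$, and let $I=[0,L^{-1/8}]$. There are real pairs $\mathbf Y,\mathbf Z$, moderate in $\mathcal A_{r_1}(I)$, with first components $Y,Z$, such that:*

*(a) $\mathcal P\mathbf Y$ and $\mathcal P\mathbf Z-\mathcal L(Y^n)\mathbf e$ are negligible in $\mathcal A_{r_1}(I)$;*

*(b) $\mathbf Y=0$ and $\Pi Z=0$ near $t=0$, and the second component of $\mathbf Z(0)$ is $f$;*

*(c) $\mathbf Y=\mathbf Z=0$ near $t=L^{-1/8}$.*

The proof needs three lemmas. The first represents $f$ by exponentials without loss of radius.

**Lemma 4.3.** *For $f$ as above, there is a complex measure $\mathfrak m$ on the triples $(\lambda,\mu,\nu)\in\mathbb C^2\times\mathcal N$ with $L^{1-\theta}\le r|\lambda|,r|\mu|\le2K$ such that, writing $\xi=\lambda\nu+\mu\bar\nu$,*

$$
f=\int e^{\xi\cdot x}d\mathfrak m,\qquad\Pi\int Q(\xi)^{-i}e^{\xi\cdot x}d\mathfrak m=0\quad(i\ge1),\qquad\int e^{r|\lambda|+r|\mu|}d|\mathfrak m|\le e^{o(L)}.
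$$

*Proof.* Since the norm is additive over components, it suffices to treat $f\in P_{j,l}$. Put $k=j-l$ and

$$
r\lambda=j+L^{1-\theta},\quad r\mu=l+L^{1-\theta},\quad\nu_0=e_1+\mathrm ie_2,\quad\xi_0=\lambda\nu_0+\mu\bar\nu_0.
$$

The group $S^1\times O(d)$ acts by $(gF)(x)=F(e^{\mathrm i\phi}O^{\mathsf T}x)$. It sends $e^{\xi\cdot x}$ to $e^{g\xi\cdot x}$, where $g\xi=e^{\mathrm i\phi}O\xi$. The spaces $P_{j,l}$ are pairwise inequivalent irreducible unitary representations.

Let $v$ be the $P_{j,l}$ component of $e^{\xi_0\cdot x}$. The Fischer product $[F,G]=(\bar G(\nabla)F)(0)$ is invariant. Hence the spaces $P_{j,l}$ are orthogonal for it, and on each it is proportional to our inner product. For $G=Q^l(\nu_0\cdot x)^k$, we compute

$$
[v,G]=(4\lambda\mu)^l(2\lambda)^k,\qquad[G,G]=4^l\,l!\,2^kk!\prod_{i=0}^{l-1}(k+i+d/2).
$$

Since $|G|\ge1$, projection onto $G$ and Stirling's formula give

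$$
r^{j+l}|v|\ge\frac{(r\lambda)^j(r\mu)^l}{(j+d)!\,l!}\ge c\,e^{j+l}(1+j)^{-d-1}.
$$

Let $c(g)=d_k\langle f,gv\rangle/|v|^2$. Schur's orthogonality relations, with normalized Haar measure, give

$$
f=\int c(g)e^{g\xi_0\cdot x}dg,\qquad\int|c(g)|\,dg\le C(1+j)^{2d}e^{-j-l}\|f\|_r.
$$

This proves the first and third assertions.

Finally, $Q(g\xi_0)=e^{2\mathrm i\phi}Q(\xi_0)$. Thus $c(g)Q(g\xi_0)^{-i}$ is the conjugate of a matrix coefficient of $P_{j+i,l+i}$. The integral in the second assertion belongs to that space, on which $\Pi$ vanishes. ∎

Let $J=[-2\tau,2\tau]$. A function or pair $F$ on $J$ is a *packet of order $k\in\mathbb Z$* if, for each fixed $A$,

$$
\|(\partial_t-\mathrm ik\Lambda)^jF\|_r\le e^{o(L)}(C_AB)^j,\qquad0\le j\le AL.
$$

Orders add under multiplication and change sign under conjugation. The operator $\mathcal L$ sends packets at radius $r$ to packets at radius $r_1$.

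Fix a real cutoff $\chi_0$ of Gevrey order $1+\theta$, supported in $(-2,2)$ and equal to one near $[-1,1]$. Set $\chi(t)=\chi_0(t/\tau)$. The bound

$$|\chi^{(p+j)}|\le(C/\tau)^{p+j}(p!\,j!)^{1+\theta}$$

gives $\|\chi^{(j)}\|_r\le e^{C/\tau^2}(C_AB)^j$ for $j\le AL$. So $\chi$ and $\chi'$ are packets of order zero.

**Lemma 4.4.** *Let the pair $\mathbf F$ be a packet of fixed order $k\ne0$, at radius $r$ or $r_1$. There is a packet $\mathcal S\mathbf F$ of the same order and radius, with time support contained in that of $\mathbf F$, such that $\mathcal P\mathcal S\mathbf F-\mathbf F$ is negligible.*

*Proof.* For $|s-\mathrm ik\Lambda|\le\Lambda/2$, a right inverse $\mathcal R(s)$ of $s+\mathcal P_0$ is given by

$$
y=-\frac1\eta\sum_{j\ge0}q(s)^j\mathcal G^{j+1}\Big(F_1-\frac{F_2}{\eta(s+\omega)}\Big),\qquad m=\frac{F_2+(\omega-b)y}{s+\omega}.
$$

It is holomorphic in $s$, with norm at most $e^{C\sqrt\Lambda}=e^{o(L)}$ by Lemma 2.1(b). Its Taylor coefficients at $\mathrm ik\Lambda$ satisfy

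$$
\|\mathcal R_j\|\le e^{o(L)}(2/\Lambda)^j,\quad(\mathrm ik\Lambda+\mathcal P_0)\mathcal R_0=\mathrm{Id},\quad(\mathrm ik\Lambda+\mathcal P_0)\mathcal R_{j+1}=-\mathcal R_j.
$$

With $j_0=\lceil L\rceil$, define

$$\mathcal S\mathbf F=\sum_{j\le j_0}\mathcal R_j(\partial_t-\mathrm ik\Lambda)^j\mathbf F.$$

This is a packet, because $B/\Lambda=L^{-3\theta}$. The error is $\mathcal R_{j_0}(\partial_t-\mathrm ik\Lambda)^{j_0+1}\mathbf F$, of norm at most $e^{o(L)}(CL^{-3\theta})^{L}$. ∎

We use two families of solutions of $\mathcal PU=0$. The *fast waves* are

$$
\Phi(s,\zeta)=\Big(1,\frac{\omega-b}{s+\omega}\Big)e^{st+\zeta\cdot x},\qquad Q(\zeta)=q(s),\quad|s|\text{ large}.
$$

For the second family, put

$$
\mathbf v(s,\xi)=(0,1)-\frac{s+\delta}{\eta Q(\xi)}\mathbf e,\qquad\mathsf d(s,\xi)=s+\omega-\frac{(s+b)(s+\delta)}{\eta Q(\xi)}.
$$

Direct substitution gives

$$
\mathcal P(\mathbf ve^{st+\xi\cdot x})=\mathsf d\,e^{st+\xi\cdot x}\mathbf e.\tag{4.2}
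$$

For large $|Q(\xi)|$, the function $\mathsf d(\cdot,\xi)$ has a zero $s_\xi=-\omega+O(1/Q(\xi))$, holomorphic in $1/Q(\xi)$. The *slow wave* $\mathbf S_\xi$ is the multiple of $\mathbf v(s_\xi,\xi)e^{s_\xi t+\xi\cdot x}$ whose second component is $e^{s_\xi t+\xi\cdot x}$.

Let $\mathsf p(\xi)=\beta(1+\gamma)-\frac an\sum\xi_i$ be the symbol of $\mathcal L$. The next lemma cancels a group of slow waves with nearby frequencies.

**Lemma 4.5.** *Let $(\lambda,\mu,\nu)$ be as in Lemma 4.3, and fix $C,c>0$. Let $\mathfrak n$ be a complex measure on*

$$
\{\xi:|\xi-\lambda\nu-\mu\bar\nu|\le CD,\ |\mathsf p(\xi)|\ge c\}
$$

*with total variation at most $e^{-r|\lambda|-r|\mu|+o(L)}$. Put $\mathbf S=\int\mathbf S_\xi\,d\mathfrak n$. There are real pairs $\mathbf Y,\mathbf Z$, moderate in $\mathcal A_{r_1}(J)$, that satisfy Theorem 4.2(a) on $J$. Moreover, $(\mathbf Y,\mathbf Z)=(0,2\operatorname{Re}\mathbf S)$ near $-2\tau$, and $(\mathbf Y,\mathbf Z)=(0,0)$ near $2\tau$.*

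*Proof.* We repeatedly use

$$
\sqrt\Lambda+\Lambda/|\lambda|=o(D),\qquad D=o\big(\min(|\lambda|,|\mu|,L)\big).
$$

*Step 1: Resonance.* Set $k_1=1$, $k_3=n+1$ and $k_2=-k_1-(n-2)k_3$. For complex $|\sigma|\le2B$, define

$$
v(\sigma)=\lambda\Big(\frac{q(\mathrm i\Lambda+\mathrm i\sigma)}{q(\mathrm i\Lambda)}-1\Big),\qquad\zeta_1(\sigma)=(\lambda+v(\sigma))\nu+\frac{q(\mathrm i\Lambda)}{4\lambda}\bar\nu,\qquad\zeta_3=\sqrt{q(\mathrm ik_3\Lambda)}\,e_1.
$$

Then $Q(\zeta_1(\sigma))=q(\mathrm i\Lambda+\mathrm i\sigma)$ and $v(\sigma)=(\lambda\sigma/\Lambda)(1+o(1))$. In particular, $|v|\le C|\lambda|L^{-3\theta}=o(L)$.

For $\xi$ in the support of $\mathfrak n$, put

$$
\zeta_2=\xi-\zeta_1(\sigma)-(n-2)\zeta_3,\qquad s_2=s_\xi+\mathrm ik_2\Lambda-\mathrm i\sigma.
$$

Since $\zeta_2=\mu\bar\nu-v(\sigma)\nu+O(D)$,

$$
Q(\zeta_2)-q(s_2)=-4\mu v(\sigma)+O\big(|\mu|D+|v(\sigma)|D\big).
$$

Apply Rouché's theorem on the circle $|\sigma|=C'D\Lambda/|\lambda|$, with $C'$ a large constant. The left side has exactly one zero $\sigma_\xi$ inside this circle, and that zero depends continuously on $\xi$. From now on, $s_2$ and $\zeta_2$ are evaluated at $\sigma_\xi$. We have

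$$
Q(\zeta_2)=q(s_2),\qquad\zeta_2=\mu\bar\nu+O(D),\qquad\tau|\sigma_\xi|\le CL^{1-\theta}.\tag{4.3}
$$

Define

$$
s(\sigma)=s_\xi+\mathrm i(\sigma-\sigma_\xi),\qquad\xi(\sigma)=\xi+(v(\sigma)-v(\sigma_\xi))\nu.
$$

Write $\mathbf v(\sigma),\mathsf d(\sigma),\mathsf p(\sigma)$ for the values at $(s(\sigma),\xi(\sigma))$.

On $|\sigma|\le2B$, we have $Q(\xi(\sigma))=4\lambda\mu(1+o(1))$. Therefore $\mathbf v(\sigma)=(0,1)+o(1)$, and

$$\mathsf d(\sigma)-\mathrm i(\sigma-\sigma_\xi)=O(B^2/|\lambda\mu|)=o(B).$$

This difference vanishes at $\sigma_\xi$, so the maximum principle gives

$$
\mathsf d(\sigma)=\mathrm i(\sigma-\sigma_\xi)(1+o(1)).\tag{4.4}
$$

With $\mathbf v_2$ denoting the second component of $\mathbf v$, set

$$
c_\xi=\mathrm i\,\mathsf p(\xi)\,\mathbf v_2(\sigma_\xi)\,e^{-\tau\sigma_\xi^2/B}/\mathsf d'(\sigma_\xi).
$$

By (4.3) and (4.4), $1/c_\xi$ is moderate.

*Step 2: Three fast waves.* Define

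$$
\begin{aligned}
\mathbf w_1&=\frac{e^{-r|\lambda|}}{2\pi}\int_{-B}^Be^{-\tau\sigma^2/B}\,\Phi(\mathrm i\Lambda+\mathrm i\sigma,\zeta_1(\sigma))\,d\sigma,\\
\mathbf w_2&=-\frac{e^{r|\lambda|}}{n(n-1)}\int\Phi(s_2,\zeta_2)\frac{d\mathfrak n(\xi)}{c_\xi},\qquad\mathbf w_3=\Phi(\mathrm ik_3\Lambda,\zeta_3).
\end{aligned}
$$

They satisfy $\mathcal P\mathbf w_i=0$. By Lemma 2.1(e) and (4.3), $\mathbf w_i$ is a packet of order $k_i$.

Let $\mathcal C_\pm$ be the polygonal path through $-B$, $-B\pm\mathrm iB/2$, $B\pm\mathrm iB/2$, $B$. Let $J_\pm=\{t\in J:\pm t\ge\tau\}$. For $\sigma\in\mathcal C_\pm$ and $t\in J_\pm$,

$$
|e^{\mathrm i\sigma t-\tau\sigma^2/B}|\le e^{-\tau|\operatorname{Im}\sigma|/2-\tau(\operatorname{Re}\sigma)^2/B}\le e^{-L^{1+\theta}/4}.\tag{4.5}
$$

Shifting the contour shows that $\mathbf w_1$ is negligible on $J_\pm$.

Set $\mathbf W_1=\chi\mathbf w_1$, and $\mathbf W_i=\chi\mathbf w_i-\mathcal S(\chi'\mathbf w_i)$ for $i=2,3$. These packets vanish near the ends of $J$ and equal $\mathbf w_i$ on $[-\tau,\tau]$. Each $\mathcal P\mathbf W_i$ is negligible. Define

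$$
\mathbf Y=2\operatorname{Re}(\mathbf W_1+\mathbf W_2+\mathbf W_3).
$$

*Step 3: Expansion of $Y^n$.* Let $w_i,W_i$ denote first components. Each monomial in $Y^n$ is a packet of order

$$
\sum a_ik_i=(a_1-a_2)+(a_3-(n-2)a_2)(n+1),
$$

where $a_i$ is the exponent of $W_i$ minus that of $\overline W_i$. Since $|a_1-a_2|\le n$, this order is zero only if $(a_1,a_2,a_3)=a_2(1,1,n-2)$.

The sum $\sum|a_i|$ is at most $n$, and it is odd because $n$ is odd. Hence $a_2=\pm1$. It follows that

$$
Y^n=2\operatorname{Re}\Big(n(n-1)W_1W_2W_3^{n-2}+\sum_{k>0}F_k\Big),
$$

with boundedly many packets $F_k$ of order $k$.

The difference $W_1W_2W_3^{n-2}-\chi w_1w_2w_3^{n-2}$ is negligible. Indeed, it vanishes on $[-\tau,\tau]$ and contains the factor $w_1$.

*Step 4: The resonant response.* Define

$$
\mathbf R^\pm=-\int\frac1{2\pi c_\xi}\int_{\mathcal C_\pm}\frac{\mathsf p(\sigma)\mathbf v(\sigma)}{\mathsf d(\sigma)}e^{s(\sigma)t+\xi(\sigma)\cdot x-\tau\sigma^2/B}\,d\sigma\,d\mathfrak n(\xi).
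$$

By (4.2), applying $\mathcal P$ removes the pole. We may then move the path to $[-B,B]$, which gives

$$
\mathcal P\mathbf R^\pm=n(n-1)\mathcal L(w_1w_2w_3^{n-2})\mathbf e.
$$

The residue theorem and the choice of $c_\xi$ give $\mathbf R^+-\mathbf R^-=\mathbf S$.

We have $\|e^{\xi(\sigma)\cdot x}\|_r\le e^{r|\lambda|+r|\mu|+o(L)}$. By (4.3)–(4.5) and the bound on $\mathfrak n$, the pair $\mathbf R^\pm$ is therefore negligible on $J_\pm$.

To see that $\mathbf R^+$ is moderate on $J$, deform $\mathcal C_+$ to the real segment indented by an upper semicircle about zero, of radius $C''L^{1-\theta}/\tau\ge2|\sigma_\xi|$. On this path, $e^{\mathrm i\sigma t-\tau\sigma^2/B}$ is moderate and $|\mathsf d|\ge1$.

Now put $\mathbf Z^0=\chi\mathbf R^++1_{t<0}(1-\chi)\mathbf S$. The difference $\mathcal P\mathbf Z^0-\chi\mathcal P\mathbf R^+$ equals $\chi'\mathbf R^\pm$ on $J_\pm$ and vanishes elsewhere, so it is negligible. By Step 3 and Lemma 4.4,

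$$
\mathbf Z=2\operatorname{Re}\Big(\mathbf Z^0+\sum_{k>0}\mathcal S\big((\mathcal LF_k)\mathbf e\big)\Big)
$$

has the required properties. ∎

*Proof of Theorem 4.2.* Apply Lemma 4.3 to $f/2$, and set $\mathbf S_f=2\operatorname{Re}\int\mathbf S_\xi\,d\mathfrak m$. Its second component at $t=0$ is $f$. The first component of $\mathbf S_\xi$ is $e^{\xi\cdot x}$ times a convergent series in $1/Q(\xi)$ without constant term. Hence $\Pi$ annihilates the first component of $\mathbf S_f$ at all times.

Partition the triples into cells in which $\lambda,\mu$ vary by at most $D$ and $\nu$ varies by at most $D/K$. The number of cells is at most

$$
C(K/D)^{2d+4}\le CL^{28d\theta}=CL^{0.07}.
$$

The image of each restricted measure satisfies the hypotheses of Lemma 4.5, except possibly the lower bound on $\mathsf p$. That bound is automatic if $a=0$. If $a\ne0$ and $|\mathsf p(\xi)|<1$, use holomorphy to write $\mathbf S_\xi$ as the mean of $\mathbf S_{\xi+(2n/a)we_1}$ over $|w|=1$. On that circle, $|\mathsf p|\ge1$.

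Since $\tau L^{0.07}=o(L^{-1/8})$, we can assign disjoint translates $t_c+J$ in the interior of $I$ to the cells. Translation changes the measures only by bounded factors, because $\mathbf S_\xi(t)=e^{s_\xi t_c}\mathbf S_\xi(t-t_c)$.

Apply Lemma 4.5 on each translate. Extend its $\mathbf Y$ by zero. Extend its $\mathbf Z$ by the corresponding slow solution to the left and by zero to the right. Then sum over the cells. The supports of the $\mathbf Y$'s are disjoint, so no cross terms appear in $Y^n$. Near $t=0$, the sum $\mathbf Z$ equals $\mathbf S_f$. ∎

## 5. Controllability of Nonlinear System

We can now state the main result.

**Theorem 5.1.** *Let $d\ge2$, let $\kappa$ be even, and let $T>0$ and $0<\vartheta<1/(\kappa+1)$. There is $\varepsilon_*>0$ with the following property. If $y_0,z_0,y_1,z_1\in\mathcal O$ have norms at most $\varepsilon\le\varepsilon_*$, then there is a real control $u\in C^\infty([0,T]\times\Gamma)$ for which (1.1) has a unique solution in $C^\infty([0,T]\times\overline\Omega)^2$, and this solution satisfies*

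$$
(y,z)(T)=(y_1,z_1),\qquad\|y\|_{L^\infty((0,T)\times\Omega)}\le\varepsilon^\vartheta.
$$

We first establish one step of the iteration, in the notation of Section 4.2.

**Lemma 5.2.** *Let $\kappa$ be even and $L$ large. If $m_0$ is real and $\|m_0\|_r\le e^{-L}$, then (2.1) has a real solution on $[0,L^{-1/8}]$ with $m(0)=m_0$, with $\Pi y=0$ near both endpoints, and with*

$$
\|U\|_{r_3}\le e^{-L/n+o(L)},\qquad\|m(L^{-1/8})\|_{r_3}\le e^{-3L/2}.
$$

*Proof.* Let $f$ be the Taylor polynomial of $e^Lm_0$ of degree $\lfloor K\rfloor$. With $\mathbf Y,\mathbf Z$ from Theorem 4.2, set

$$
\tilde U=(\tilde y,\tilde m)=e^{-L/n}\mathbf Y+e^{-L}\mathbf Z.
$$

The truncation error satisfies

$$\|m_0-\tilde m(0)\|_{r_1}\le(r_1/r)^Ke^{-L}=e^{-2L}.$$

Both $\tilde y^n-e^{-L}Y^n$ and $\tilde y^{2n-1}$ have norm at most $e^{-(2-1/n)L+o(L)}$ at radius $r_1$. Theorem 4.2(a) therefore gives

$$
\mathbf E:=\mathcal P\tilde U-N(\tilde y)\mathbf e,\qquad\|\mathbf E\|_{r_2}\le e^{-(2-1/n)L+o(L)}.
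$$

Let $U$ be the solution from Theorem 3.1 at radius $r_2$, with data $(\Pi\tilde y,m_0,0)$. The pair $\tilde U$ is the solution with data $(\Pi\tilde y,\tilde m(0),\mathbf E)$. Lipschitz dependence, (3.1) and Lemma 2.1(c) yield

$$
\|U-\tilde U\|_{r_3}\le e^{-(2-1/n)L+o(L)}.
$$

Since $\tilde m(L^{-1/8})=0$ and $2-1/n\ge5/3$, the lemma follows. ∎

*Proof of Theorem 5.1.* We first steer $(y_0,z_0)$ to rest before time $T/2$.

Apply Lemma 3.2 with $U_0=(y_0,y_0-\eta z_0)$ and $T_0=\min(T,1)/4$. By (3.1), $\|m(T_0)\|_{3R/2}\le C\varepsilon=:e^{-L_0}$. Define

$$
L_k=(3/2)^kL_0,\qquad T_{k+1}=T_k+L_k^{-1/8},\qquad\rho_0=3R/2,\qquad\rho_{k+1}=\rho_ke^{-3L_k^{-\theta}}.
$$

For small $\varepsilon$, we have $T_\infty=\lim T_k<2T_0$ and $\rho_k\ge5R/4$ for all $k$. Successive applications of Lemma 5.2 give solutions on $[T_k,T_{k+1}]$ with $\|m(T_k)\|_{\rho_k}\le e^{-L_k}$.

These solutions join smoothly. Indeed, extend the harmonic part of the piece ending at $T_k$ by zero slightly beyond $T_k$, and solve by Theorem 3.1. This extends that piece. Just after $T_k$, the extension and the next piece both have $\Pi y=0$ and the same value $m(T_k)$. They coincide by uniqueness at the smaller radius.

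On $[T_k,T_{k+1}]$, we have $\|U\|_{5R/4}\le e^{-L_k/n+o(L_k)}$. By Lemma 2.1(c), every derivative of $U$ tends to zero uniformly on $\overline\Omega$ as $t\uparrow T_\infty$. Extension by zero is thus a smooth solution, and $|y|\le\varepsilon^\vartheta$ when $\varepsilon$ is small.

Apply the same construction to the time-reversed system, starting from $(y_1,y_1-\eta z_1)$ at time $T$. Both solutions vanish near $T/2$, so they join. Take $u=y|_\Gamma$ and $z=(y-m)/\eta$.

Finally, let $(y^\flat,m^\flat)$ be the difference of two smooth solutions with the same data and control. The energy identity for (2.1) and Young's inequality give

$$
\frac d{dt}\|(y^\flat,m^\flat)\|_{L^2}^2+\eta\|\nabla y^\flat\|_{L^2}^2\le C\|(y^\flat,m^\flat)\|_{L^2}^2.
$$

Gronwall's inequality proves uniqueness. ∎

The exponent in Theorem 5.1 cannot be raised above $1/(\kappa+1)$.

**Theorem 5.3.** *Fix $T>0$ and $\kappa\ge1$. Let $\varepsilon=j^{-j}$ and $y_0=\varepsilon(x_1/R_*)^{2j}$, so that $\|y_0\|_{\mathcal O}=\varepsilon$. As $j\to\infty$, every trajectory bringing $y_0$ to rest in time $T$ satisfies*

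$$\|y\|_{L^\infty((0,T)\times\Omega)}\ge\varepsilon^{1/(\kappa+1)+o(1)}.$$

*Proof.* We may assume that $M=\|y\|_{L^\infty}\le1$. In (4.1), Cauchy's estimates give $\|\Upsilon_j\|_{L^\infty}\le C^{j+1}M$, and $N_i=\mathcal LF_i+G_i$ with $\|F_i\|_{L^\infty}+\|G_i\|_{L^\infty}\le C^{i+1}M^n$.

Convolving $2j+1$ mollifiers of radius $c/j$ produces $\varphi\in C_c^\infty(\Omega)$ with integral one and $\|\partial^\alpha\varphi\|_{L^1}\le(Cj)^{|\alpha|}$ for $|\alpha|\le2j+1$. Testing (4.1) against $\varphi$ gives

$$
\varepsilon(2j)!\le C^j(M+j^{2j}M^n).
$$

Hence $\varepsilon\le C^j(\varepsilon^2+M^n)$, with a larger $C$. Since $C^j=\varepsilon^{-o(1)}$, the result follows. ∎

## 6. Comments and Conclusion

For even $\kappa$ and $d\ge2$, the nonlinearity of (1.1) restores a controllability property that its linearization lacks. A control on the whole boundary can prescribe both the state and its memory, within a small ball of $\mathcal O^2$. Theorem 3.3 shows that, for zero initial memory and bounded trajectories, the result cannot extend to nonanalytic initial states. We do not claim that the radius $R_*$ is optimal.

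The parity assumption cannot simply be deleted from Theorem 5.1. Suppose that $\kappa$ is odd, $a=0$ and $\beta\gamma=\delta+1/\eta$. By (3.3), every trajectory to rest with $|y|\le1$ satisfies

$$
y_0=-\beta\int_0^Te^{\omega t}y^{\kappa+1}(1+\gamma-y^\kappa)\,dt\le0.
$$

Convection destroys this sign argument, and the case of odd $\kappa$ with $a>0$ is left open. Our controls are open loop. We also do not treat dimension one, a source term, or control from a proper part of $\Gamma$.
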